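# Tight Gradient Complexity for Convex Pareto Front Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective learning often asks for every trade-off between its objectives. The number of scalarized problems needed to describe a convex Pareto front is classical, but the number of gradients needed to compute it has not been determined. We determine it up to logarithmic factors for any fixed number $m$ of smooth convex or strongly convex objectives, in the deterministic, finite-sum and online settings. For convex objectives, the complexity is $\widetilde\Theta(\epsilon^{-m/2})$ with exact gradients and $\widetilde\Theta(\epsilon^{-2}+\epsilon^{-(m+1)/2})$ with stochastic gradients. Thus the whole front of up to three stochastic objectives costs about as much as one of its points, and this fails for four. Our algorithms express the front as a tree of composition problems and pass recursive value and Jacobian estimates down the tree. The lower bounds hold for arbitrary randomized algorithms.

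## 1 Introduction

Learning with several competing criteria leads to the family of problems

$$v(w)=\min_{x\in X}\ \langle w,F(x)\rangle\qquad\text{for all } w\in\mathcal W. \tag{P}$$

Here $X\subset\mathbb R^d$ is convex, $F=(F_1,\dots,F_m)$ collects $m\ge2$ convex objectives, and $\mathcal W$ is the probability simplex, of dimension $k=m-1$. The solutions trace the Pareto front of $F$. Examples include efficient frontiers of portfolios and trade-offs between group losses (Appendix A). We consider the finite-sum and online formulations

$$(\Sigma):\ F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad\qquad(\mathbb E):\ F(x)=\mathbb E_\xi f_\xi(x).$$

The task is to solve (P) to accuracy $\epsilon$ for all weights simultaneously. We normalize the diameter, Lipschitz constant and smoothness constant to one. We write $\mu\ge0$ for the strong convexity parameter and set $\kappa=1/\max\{\mu,\epsilon\}$.

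The usual approach solves (P) separately for finitely many weights. A well-chosen set of $\mathcal O(\epsilon^{-k/2})$ solutions is enough (Dudley, 1974; Bronshtein & Ivanov, 1975; Giesen et al., 2012). Each costs $\widetilde{\mathcal O}(n+\sqrt{n\kappa})$ gradients with Katyusha (Allen-Zhu, 2017), or $\widetilde{\mathcal O}(\kappa/\epsilon)$ with stochastic gradient descent. Dong et al. (2025) point out that this approach shares almost no information between neighboring problems. They reduce the total work when the solution depends very smoothly on the weight. Under the standard assumptions, the following questions remain.

- Lower bounds on the size of a grid do not bound the number of gradients, since one gradient may help at many weights. *Must the cost of one solve be multiplied by the size of the grid?*
- Neighboring stochastic problems have strongly correlated noise. *How much can be saved by sharing gradient estimates?*
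- Path following relies on a one-dimensional parameter. *How does the complexity change with the number of objectives?*

We answer all three questions. Table 1 compares the resulting bounds with those of separate solves.

### 1.1 Our Contributions

Identify $(\mathbb E)$ with $n=\infty$. We prove that the oracle complexity of (P) is, up to logarithmic factors and constants depending on $m$,

$$\mathcal C=\begin{cases}\min\big\{\sqrt{n\kappa/\epsilon},\ \kappa/\epsilon\big\}, & m=2,\\[2pt] \epsilon^{-(m-1)/2}\,\min\big\{\sqrt{n\kappa},\ \kappa\big\}, & m\ge3.\end{cases}\tag{1}$$

We first treat $n\ge\kappa$. Our algorithm Front-1 refines the front from coarse to fine and reuses the estimates built at coarser levels. In the online case, it improves on separate solves by a factor $\epsilon^{-1/2}$ for two objectives and $\epsilon^{-1}$ for three or more. For $n<\kappa$, our algorithm Front-2 attains (1) by adding momentum to the same inner solver.

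We then prove a matching lower bound for every $n$ and $m$. It shows that separate solves are essentially optimal when $n\le\kappa$, including the deterministic case. It also shows that the savings of Front-1 cannot be enlarged.

**Table 1.** Oracle complexities, without logarithmic factors. Separate solves are credited with the ideal number $\epsilon^{-k/2}$ of subproblems.

| Problem | One weight | Separate solves | **This paper (tight)** |
|---|---|---|---|
| $n\le\kappa$ | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}\,\epsilon^{-k/2}$ | $\sqrt{n\kappa}\,\epsilon^{-k/2}$ |
| $\kappa\le n\le\kappa/\epsilon$, $m=2$ | $n$ | $n\epsilon^{-1/2}$ | $\sqrt{n\kappa/\epsilon}$ |
| $\kappa\le n\le\kappa/\epsilon$, $m\ge3$ | $n$ | $n\epsilon^{-k/2}$ | $\kappa\epsilon^{-k/2}$ |
| $(\mathbb E)$ or $n\ge\kappa/\epsilon$, $m\le3$ | $\kappa/\epsilon$ | $\kappa\epsilon^{-1-k/2}$ | $\kappa/\epsilon$ |
| $(\mathbb E)$ or $n\ge\kappa/\epsilon$, $m\ge4$ | $\kappa/\epsilon$ | $\kappa\epsilon^{-1-k/2}$ | $\kappa\epsilon^{-k/2}$ |

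### 1.2 Related works

**Pareto fronts and solution paths:** Multi-gradient methods (Fliege & Svaiter, 2000) seek a single Pareto stationary point. Diakonikolas & Yannakakis (2008), Giesen et al. (2012) and Ndiaye et al. (2019) count the points needed to represent a front or a path. The closest analyses of total work are by Liu & Grigas (2023), who use second-order information, and Dong et al. (2025). For one parameter and an $r$-times differentiable solution path, the latter need $\widetilde{\mathcal O}(\epsilon^{-1/(r-1)})$ exact gradients. Our lower bound shows that smoothness and strong convexity of the objectives alone do not allow a rate below $\epsilon^{-1/2}$.

**Variance reduction and momentum:** Recursive gradient estimators are due to Nguyen et al. (2017) and Fang et al. (2018). We use the paired recursion for values and Jacobians that Zhang & Xiao (2019) and Chen & Zhou (2020) run along the iterates of a single composition problem. Our allocation of samples across levels follows multilevel parametric integration (Heinrich, 2001). The inner solver combines the running average of Wang et al. (2017) with the control variate of Johnson & Zhang (2013). The momentum scheme is an accelerated proximal point method (Güler, 1992; Lin et al., 2015).

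**Lower bounds:** Our hard instance builds on the max-of-linear functions of Nemirovski & Yudin (1983), smoothed as in Guzmán & Nemirovski (2015). Woodworth & Srebro (2016) give randomized lower bounds for a single finite sum. The new step is to place many hard problems along one front so that each query advances only a bounded number of them.

## 2 Recursive Variance Reduction for Solving Problems $(\mathbb E)$ and $(\Sigma)$ with $n\ge\kappa$

### 2.1 Algorithm Design

Fix $x^{\rm in}\in X$. Both algorithms first add $\frac\epsilon2\|x-x^{\rm in}\|^2$ to every coordinate of every $f_\xi$. This makes the objectives $\nu$-strongly convex with $\nu=1/\kappa$, and changes optimality gaps by at most $\epsilon/2$. The algorithms use values only through differences, so we may also assume $F(x^{\rm in})=0$.

A uniform grid of weights is inefficient because the solution can move quickly with $w$. We instead index the front by the composition problems

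$$\min_{x\in X}\ \Psi_u(x):=\varphi\big(u+F(x)\big),\qquad \varphi(y):=\max_{w\in\mathcal W}\Big\{\langle w,y\rangle-\tfrac12\|w\|^2\Big\},$$

where $u\in U:=[-5,5]^k\times\{0\}$. The function $\varphi$ is the smoothed maximum of Nesterov (2005). It is convex, coordinatewise nondecreasing and $1$-smooth, and $\nabla\varphi$ is the projection $\Pi_{\mathcal W}$. This indexing is a version of Dudley's construction. We write $e_u(x)=\Psi_u(x)-\min_X\Psi_u$.

Algorithm 1 reduces $e_u$ by a constant factor. Here $f'_\xi$ denotes the Jacobian, $p$ is the allowed failure probability, and $\lambda=C_0\log\frac1{\epsilon p}$. The constants $C_0,C_1$ are sufficiently large and depend only on $m$.

> **Algorithm 1: Refine$(u,\tilde x,\tilde F,\tilde J,\Gamma,\nu)$**
>
> **Input:** an anchor $\tilde x$ with $e_u(\tilde x)\le\Gamma$, and estimates $\tilde F,\tilde J$ of $F(\tilde x),F'(\tilde x)$.
>
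> **Initialize:** $x_0=\tilde x$, $y_0=\tilde F$, $\gamma=10^{-4}/m$, $T=\lceil C_1\lambda/\nu\rceil$, $R=\sqrt{2\Gamma/\nu}$, $K=\{x\in X:\|x-\tilde x\|\le R\}$.
>
> **For** $t=1,\dots,T$, draw independent samples $\xi,\xi'$ and set
> - $w_t=\Pi_{\mathcal W}(u+y_{t-1})$,
> - $x_t=\Pi_K\big(x_{t-1}-\gamma(\tilde J+f'_\xi(x_{t-1})-f'_\xi(\tilde x))^\top w_t\big)$,
> - $z_t=\tilde F+f_{\xi'}(x_t)-f_{\xi'}(\tilde x)$ and $y_t=y_{t-1}+(z_t-y_{t-1})/t$.
>
> **Output:** $\bar x=\frac1T\sum_{t=1}^Tx_t$.

Subdivide $U$ dyadically. Level $\ell$ has $2^{k\ell}$ cubes $Q$, with centers $u_Q$ and squared diameter $\eta_\ell=100k\,4^{-\ell}$. Let $\Lambda$ be the first level with $\eta_\Lambda\le\epsilon/32$. We call its cubes leaves and write $\eta=\eta_\Lambda$.

> **Algorithm 2: Front-1**
>
> Let $b_\ell=\lceil C_1\kappa\lambda(\Lambda+1)^2\eta_\ell/\eta\rceil$. For a cube $Q$ of level $\ell$, let $\widehat{\mathbb E}_Q$ average over $b_\ell$ fresh samples, or over all $n$ components if $b_\ell\ge n$.
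>
> **Root:** $x_U=x^{\rm in}$, $\tilde F_U=0$, $\tilde J_U=\widehat{\mathbb E}_Uf'_\xi(x^{\rm in})$.
>
> **For** $\ell=1,\dots,\Lambda$ and each cube $Q$ of level $\ell$, with parent $P$, set
> - $x_Q=\text{Refine}(u_Q,x_P,\tilde F_P,\tilde J_P,12\eta_\ell,\nu)$,
> - $\tilde F_Q=\tilde F_P+\widehat{\mathbb E}_Q[f_\xi(x_Q)-f_\xi(x_P)]$,
> - $\tilde J_Q=\tilde J_P+\widehat{\mathbb E}_Q[f'_\xi(x_Q)-f'_\xi(x_P)]$.
>
> Draw one batch $\mathcal S$ of $\lceil C_1\kappa\lambda\rceil$ samples and evaluate it at every leaf point.
>
> **Output:** the map $\hat x$ given by the following rule.

**Selection rule.** Round $w$ to a fixed $\eta$-net of $\mathcal W$ in the $\ell_1$ norm, of size $\mathcal O(\eta^{-k})$. Call a leaf $Q$ a *candidate* if $\|\Pi_{\mathcal W}(u_Q+\tilde F_Q)-w\|\le3\sqrt\eta$. For candidates $Q,P$, put $h=x_Q-x_P$ and

$$D_w(Q,P)=\big\langle w,\ \tilde J_Ph+\widehat{\mathbb E}_{\mathcal S}[f_\xi(x_Q)-f_\xi(x_P)-f'_\xi(x_P)h]\big\rangle .$$

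Return $\hat x(w)=x_Q$ for a candidate minimizing $\max_PD_w(Q,P)$, or $x^{\rm in}$ if there is no candidate. Evaluating this map requires no further oracle calls.

### 2.2 Convergence Analysis

All theorems refer to the following class, before regularization.

**Assumption 1.**
1. The set $X$ is compact and convex, with diameter at most $1$.
2. Every coordinate of every $f_\xi$ is convex and $1$-smooth on $\mathbb R^d$, with gradient norm at most $1$ on $X$.
3. Every $F_j$ is $\mu$-strongly convex on $X$, where $\mu\in[0,1]$.

An oracle call at $(x,\xi)$ with $x\in X$ returns $f_\xi(x)$ and $f'_\xi(x)$. In $(\Sigma)$ the algorithm chooses the index. In $(\mathbb E)$ it draws independent samples and may evaluate each at several points, paying for every evaluation.

**Evaluation metric:** Let $g_w(x)=\langle w,F(x)\rangle-v(w)$. An *$\epsilon$-front* is a map $\hat x:\mathcal W\to X$ such that $g_w(\hat x(w))\le\epsilon$ for every $w$. Our maps take $\mathcal O(\epsilon^{-k/2})$ distinct values. By the minimax theorem and convexity, every $x\in X$ then has a point $x'$ in the convex hull of these values with $F(x')\le F(x)+\epsilon\mathbf 1$.

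Throughout, $\epsilon,p\in(0,1/2]$. The notation $\widetilde{\mathcal O}$ hides a constant depending on $m$ and a factor of at most $\log^4\frac1{\epsilon p}$.

**Theorem 1 (Large sums and online problems).** *Under Assumption 1, Front-1 outputs an $\epsilon$-front with probability at least $1-p$.*

- *For $(\Sigma)$ with $n\ge\kappa$, it makes $\widetilde{\mathcal O}(\min\{\sqrt{n\kappa/\epsilon},\kappa/\epsilon\})$ calls if $m=2$, and $\widetilde{\mathcal O}(\kappa\epsilon^{-(m-1)/2})$ calls if $m\ge3$.*
- *For $(\mathbb E)$, it makes $\widetilde{\mathcal O}(\kappa\epsilon^{-1}+\kappa\epsilon^{-(m-1)/2})$ calls.*

Each level has $2^{m-1}$ times as many cubes as the previous one, and its batches are four times smaller. In the online case, the root therefore dominates for $m=2$, all levels contribute equally for $m=3$, and the leaves dominate for $m\ge4$.

## 3 Momentum for Solving Problem $(\Sigma)$ with $n<\kappa$

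### 3.1 Algorithm Design

When $n<\kappa$, exact values and Jacobians at an anchor are cheap, and the main cost is optimization at the leaves. We apply Refine to proximal subproblems with condition number $\mathcal O(n)$ and link these subproblems by momentum.

> **Algorithm 3: Front-2**
>
> Set $\rho=1/n$ and $\alpha=\sqrt{\nu/(\nu+\rho)}$.
>
> **For** each leaf $Q$, start from $x_0=z_0=x^{\rm in}$ and repeat $\lceil\alpha^{-1}\log(6/\eta)\rceil$ times:
> - $y_t=(x_t+\alpha z_t)/(1+\alpha)$;
> - by repeated calls to Refine with exact anchor data, find $x_{t+1}\in X$ within distance $\alpha\eta/8$ of $\arg\min_{x\in X}\{\Psi_{u_Q}(x)+\frac\rho2\|x-y_t\|^2\}$;
> - $z_{t+1}=\Pi_X\big((1-\alpha)z_t+\alpha x_{t+1}-\frac{\alpha\rho}{\nu}(y_t-x_{t+1})\big)$.
>
> Let $x_Q$ be the last iterate, and compute $F(x_Q)$.
>
> **Output:** $\hat x(w)$, a leaf point minimizing $\langle w,F(x_Q)\rangle$.

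### 3.2 Convergence Analysis

**Theorem 2 (Small sums).** *Under Assumption 1 with $n<\kappa$, Front-2 outputs an $\epsilon$-front with probability at least $1-p$ and makes $\widetilde{\mathcal O}(\sqrt{n\kappa}\,\epsilon^{-(m-1)/2})$ calls.*

This is the cost of separate solves on an ideal grid, achieved without knowing that grid in advance. For exact gradients and $\mu=0$, it equals $\widetilde{\mathcal O}(\epsilon^{-m/2})$.

## 4 Lower Bounds for Problems $(\Sigma)$ and $(\mathbb E)$

**Theorem 3 (Lower bound).** *Let $m\ge2$, $\mu\in[0,1/4]$, $\epsilon\le2^{-10}$ and $n\in\mathbb N\cup\{\infty\}$. There are a constant $c_m>0$, depending only on $m$, and a dimension polynomial in $1/\epsilon$ with the following property. Every randomized algorithm making at most $c_m\mathcal C$ calls fails to output an $\epsilon$-front, with probability at least $2/3$, on some instance satisfying Assumption 1.*

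Together, Theorems 1–3 establish (1). The lower bound makes no linear-span assumption and allows any representation of the output map. Interpolation and learned parametrizations of the front are therefore covered.

## 5 Conclusion

We have determined the first-order complexity of approximating a smooth convex Pareto front, up to logarithmic factors. Sharing gradients across the front saves a polynomial factor when the number of components is polynomially larger than the condition number, and at most logarithmic factors when it is smaller. Our constants may grow rapidly with $m$, and our lower bounds use high dimension. The exact logarithmic factors and the case of a growing number of objectives remain open.

# Supplemental Materials

## A Multi-objective Structure in ML Applications

With bounded data and a bounded domain, the following problems satisfy Assumption 1 after rescaling.

1. **Efficient frontier.** Let $\xi=(r,r')$ be two independent return vectors, and let $f_\xi(x)=\big(-r^\top x,\ \frac12((r-r')^\top x)^2\big)$. Then $F$ consists of the negative mean and the variance of the portfolio return.
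2. **Group or class trade-offs.** Let $\xi$ contain one labeled example from each of $m$ groups. Let the $j$-th coordinate of $f_\xi$ be the logistic loss of a linear predictor on the $j$-th example. An $\epsilon$-front supplies a near-optimal predictor for every reweighting of the groups.

## B Auxiliary Lemmas for Proving Theorem 1

Matrix norms are Frobenius norms, and $C$ denotes constants depending only on $m$. We fix $c=10^{-3}$.

For $\nu\in(0,1]$, call a family $\{f_\xi\}$ *$\nu$-regular* if item 2 of Assumption 1 holds with both constants equal to $3$ and every $F_j$ is $\nu$-strongly convex on $X$. The regularized family of Section 2.1 is $(1/\kappa)$-regular, even with constants $2$. Lemmas 1, 2 and 4 concern any $\nu$-regular family. We write $x_w$ for the minimizer of $\langle w,F\rangle$ on $X$.

The first lemma is the standard variance bound of Xiao & Zhang (2014).

**Lemma 1.** *For $w\in\mathcal W$ and $x,y\in X$, let $s=g_w(x)+g_w(y)$. Then*

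$$\|x-y\|^2\le4s/\nu,\qquad \mathbb E\|(f'_\xi(x)-f'_\xi(y))^\top w\|^2\le12s .$$

*Proof.* Strong convexity gives $\|x-x_w\|^2\le2g_w(x)/\nu$. The function $\psi=\langle w,f_\xi\rangle$ is convex and $3$-smooth, so

$$\|\nabla\psi(x)-\nabla\psi(x_w)\|^2\le6\big(\psi(x)-\psi(x_w)-\langle\nabla\psi(x_w),x-x_w\rangle\big).$$

By optimality of $x_w$, the right side has expectation at most $6g_w(x)$. Apply both bounds to $x$ and $y$, and use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

By the minimax theorem,

$$\Psi_u^*:=\min_X\Psi_u=\max_{w\in\mathcal W}\Big\{v(w)+\langle w,u\rangle-\tfrac12\|w\|^2\Big\}.\tag{2}$$

Let $w(u)$ be the unique maximizer. The pair $(x_{w(u)},w(u))$ is the saddle point of $\langle w,u+F(x)\rangle-\frac12\|w\|^2$.

**Lemma 2.** *For $u,u',y\in\mathbb R^m$ and $x\in X$:*

1. *$\varphi(u+y)-\Psi^*_u\ge\langle w(u),y\rangle-v(w(u))+\frac12\|\nabla\varphi(u+y)-w(u)\|^2$. In particular, $e_u(x)\ge g_{w(u)}(x)$.*
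2. *$\|w(u)-w(u')\|\le\|u-u'\|$.*
3. *$e_u(x)\le2e_{u'}(x)+\|u-u'\|^2$.*
4. *If $\|F\|_\infty\le2$ on $X$, every $w\in\mathcal W$ equals $w(u)$ for some $u\in U$.*

*Proof.* The maximand defining $\varphi(u+y)$ is $1$-strongly concave, with maximizer $\nabla\varphi(u+y)$. Evaluating it at $w(u)$ and subtracting (2) gives item 1.

The map $u\mapsto w(u)$ is the proximal map of the convex function $-v$ on $\mathcal W$. This gives item 2.

For item 3, put $h=u-u'$ and $\hat w=\nabla\varphi(u'+F(x))$. Smoothness gives $\Psi_u(x)\le\Psi_{u'}(x)+\langle\hat w,h\rangle+\frac12\|h\|^2$, and (2) gives $\Psi^*_u\ge\Psi^*_{u'}+\langle w(u'),h\rangle$. Hence

$$e_u(x)\le e_{u'}(x)+\tfrac12\|\hat w-w(u')\|^2+\|h\|^2 .$$

The middle term is at most $e_{u'}(x)$ by item 1.

For item 4, take $u=w-F(x_w)-s\mathbf 1$, with $s$ chosen so that $u_m=0$. Then $u\in U$ and $\Pi_{\mathcal W}(u+F(x_w))=w$. Thus $(x_w,w)$ is the saddle point. ∎

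**Lemma 3 (Concentration).** *Let $Y_1,\dots,Y_T$ be martingale differences, and let $\mathbb E_t$ condition on the past. Items 1 and 2 each hold with probability at least $1-e^{-\lambda}$. Items 3 and 4 each hold with probability at least $1-2e^{-\lambda}$.*

1. *If $|Y_t|\le B$ and $s\in(0,1/B]$ is fixed, then $\sum Y_t\le s\sum\mathbb E_tY_t^2+\lambda/s$.*
2. *If $|Y_t|\le B_t$ with $B_t$ predictable and $s>0$ is fixed, then $\sum Y_t\le\frac s2\sum B_t^2+\lambda/s$.*
3. *If the $Y_t$ are Euclidean vectors with $\|Y_t\|\le B$, then $\|\sum Y_t\|\le B\sqrt{2T\lambda}$.*
4. *If $\|Z\|\le B$ and $\mathbb E\|Z\|^2\le\sigma^2$, the mean of $b$ independent copies of $Z$ is within $\sigma\sqrt{2\lambda/b}+2B\lambda/b$ of $\mathbb EZ$.*

Items 1 and 2 follow from Markov's inequality for the exponential supermartingale. They use, respectively, $e^y\le1+y+y^2$ for $y\le1$ and Hoeffding's lemma. Items 3 and 4 are the Hoeffding and Bernstein inequalities in Hilbert space (Pinelis, 1994).

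The next lemma shows that the Jacobian estimate needs high accuracy only in the direction $w(u)$.

**Lemma 4.** *Suppose that $\lambda\ge1+\log(1/\nu)$, $e_u(\tilde x)\le\Gamma$, and*

$$\|\tilde F-F(\tilde x)\|\le c\sqrt\Gamma,\qquad\|\tilde J-F'(\tilde x)\|\le c\sqrt\nu,\qquad\|(\tilde J-F'(\tilde x))^\top w(u)\|\le c\sqrt{\nu\Gamma}.\tag{3}$$

*Then Refine makes $\mathcal O(\lambda/\nu)$ calls, and $e_u(\bar x)\le\Gamma/12$ with probability at least $1-4e^{-\lambda}$.*

*Proof.* Write $w^*=w(u)$, $x^*=x_{w^*}$, $g=g_{w^*}$ and $\omega_t=w_t-w^*$. Since $g(\tilde x)\le\Gamma$, we have $x^*\in K$. Define

$$\bar F=\frac1T\sum_tF(x_t),\quad \bar w=\nabla\varphi(u+\bar F),\quad E=\varphi(u+\bar F)-\Psi^*_u,\quad W=\sum_t\|\omega_t\|^2,\quad S=TE+T\Gamma+W.$$

Convexity of the $F_j$ and monotonicity of $\varphi$ give $e_u(\bar x)\le E$. Lemma 2(1) gives

$$E\ge\frac1T\sum_tg(x_t)+\frac12\|\bar w-w^*\|^2.\tag{4}$$

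*Step 1: the weights.* Let $q(w)=\frac12\|w\|^2-\langle w,u\rangle$, so that $\varphi(u+y_{t-1})=\langle w_t,y_{t-1}\rangle-q(w_t)$. All $z_t$ and $y_t$ lie within $3\sqrt mR$ of $\tilde F$. Smoothness of $\varphi$ therefore gives

$$t\varphi(u+y_t)-(t-1)\varphi(u+y_{t-1})\le\langle w_t,z_t\rangle-q(w_t)+18mR^2/t .$$

Strong concavity in $w$ gives $\langle w_t,F(x^*)\rangle-q(w_t)\le\Psi^*_u-\frac12\|\omega_t\|^2$.

Put $r_t=z_t-F(x_t)$ and $\bar r=\frac1T\sum r_t=y_T-\bar F$. By convexity, $\varphi(u+\bar F)\le\varphi(u+y_T)-\langle\bar w,\bar r\rangle$. Summing over $t$ yields

$$TE\le A-\frac W2+\sum_t\langle\omega_t,r_t\rangle+T\langle w^*-\bar w,\bar r\rangle+18mR^2(1+\log T),\tag{5}$$

where $A=\sum_t\langle w_t,F(x_t)-F(x^*)\rangle$.

*Step 2: the primal iterates.* The search direction equals $F'(x_{t-1})^\top w_t+\beta_t+d_t$. Here $\beta_t=(\tilde J-F'(\tilde x))^\top w_t$, and $d_t$ is a martingale difference with $\|d_t\|\le6R$. Convexity and smoothness give

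$$\langle w_t,F(x_t)-F(x^*)\rangle\le\langle F'(x_{t-1})^\top w_t,x_t-x^*\rangle+\tfrac32\|x_t-x_{t-1}\|^2 .$$

Use the optimality condition of the projection, Young's inequality and $\gamma\le1/6$. The right side is then at most

$$\frac{\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2}{2\gamma}+2R\|\beta_t\|-\langle d_t,x_{t-1}-x^*\rangle+\gamma\|d_t\|^2 .$$

Let $V_t=\mathbb E_t\|d_t\|^2$. Splitting $w_t=w^*+\omega_t$ and applying Lemma 1 gives

$$V_t\le24\big(g(x_{t-1})+\Gamma\big)+18m\|\omega_t\|^2 .$$

By (4), $g(x_0)\le\Gamma$ and $m\ge2$, it follows that $\sum V_t\le24mS$.

The martingale differences $Y_t=-\langle d_t,x_{t-1}-x^*\rangle+\gamma(\|d_t\|^2-V_t)$ satisfy $|Y_t|\le18R^2$ and $\mathbb E_tY_t^2\le10R^2V_t$. Lemma 3(1) with $s=\gamma/(10R^2)$ gives $\sum Y_t\le\gamma\sum V_t+10R^2\lambda/\gamma$.

Condition (3) gives $2R\|\beta_t\|\le3c(\Gamma+\sqrt\Gamma\|\omega_t\|)\le5c(\Gamma+\|\omega_t\|^2)$. Altogether,

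$$A\le(48\gamma m+5c)S+11R^2\lambda/\gamma.\tag{6}$$

*Step 3: the value errors.* Write $r_t=\tilde F-F(\tilde x)+\zeta_t$, where $\zeta_t$ is a martingale difference with $\|\zeta_t\|\le6\sqrt mR$. The vector $\omega_t$ is predictable. Condition (3) and Lemma 3(2) with $s=\gamma/(18mR^2)$ give

$$\sum_t\langle\omega_t,r_t\rangle\le(c+\gamma)S+18mR^2\lambda/\gamma.\tag{7}$$

Young's inequality, (4) and Lemma 3(3) give

$$T\langle w^*-\bar w,\bar r\rangle\le\frac{TE}4+2T\|\bar r\|^2\le\frac{TE}4+cS+288mR^2\lambda.\tag{8}$$

Substitute (6)–(8) into (5). The total coefficient of $S$ is at most $49\gamma m+7c\le1/50$, so $-W/2$ absorbs all terms in $W$. Since $R^2=2\Gamma/\nu$, we obtain

$$0.73\,E\le\frac\Gamma{50}+\frac{C\Gamma(\lambda+\log T)}{\nu T}.$$

Finally, $\log T\le\log(2C_1)+2\lambda$ and $\nu T\ge C_1\lambda$. For large $C_1$, this gives $E\le\Gamma/12$. The three concentration bounds fail with total probability at most $4e^{-\lambda}$. ∎

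## C Proof of Theorem 1

We work with the regularized family and prove accuracy $\epsilon/2$. The number of concentration events below is polynomial in $1/\epsilon$. For large $C_0$, a union bound therefore makes the total failure probability at most $p$.

**Step 1: accuracy along the tree.** We show by induction that every cube $Q$ of level $\ell$ satisfies $e_{u_Q}(x_Q)\le\eta_\ell$ and

$$\|\tilde F_Q-F(x_Q)\|\le c\sqrt\eta,\quad\|\tilde J_Q-F'(x_Q)\|\le c\sqrt\nu,\quad\sup_{u\in Q}\|(\tilde J_Q-F'(x_Q))^\top w(u)\|\le c\sqrt{\nu\eta}.\tag{9}$$

At the root, $e_{u_U}(x^{\rm in})\le2\le\eta_0$ because $\Psi_u$ is $2$-Lipschitz on $X$. For a cube $Q$ with parent $P$, Lemma 2(3) gives $e_{u_Q}(x_P)\le3\eta_{\ell-1}=12\eta_\ell$. Since $u_Q\in P$, property (9) for $P$ implies (3). Lemma 4 then gives $e_{u_Q}(x_Q)\le\eta_\ell$.

Let $a_Q$ and $M_Q$ be the errors in the value and Jacobian averages taken at $Q$. They vanish when all $n$ components are used. Otherwise, condition on $x_P$ and $x_Q$. Their gaps at the weight $w(u_Q)$ sum to at most $13\eta_\ell$. Lemma 1 and regularity give the following parameters for Lemma 3(4).

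| Sampled quantity | $\sigma^2$ | $B^2$ |
|---|---|---|
| $f_\xi(x_Q)-f_\xi(x_P)$ | $C\kappa\eta_\ell$ | $C\kappa\eta_\ell$ |
| $f'_\xi(x_Q)-f'_\xi(x_P)$ | $C$ | $C$ |
| $(f'_\xi(x_Q)-f'_\xi(x_P))^\top w(u_Q)$ | $C\eta_\ell$ | $C\kappa\eta_\ell$ |

At the root, $a_U=0$, and the last two rows hold for $f'_\xi(x^{\rm in})$ because $\eta_0\ge1$. Put $\theta=c/(2(\Lambda+1))$. Since $b_\ell\ge\kappa\lambda$, for large $C_1$ we obtain

$$\|a_Q\|\le\theta\sqrt\eta,\qquad\|M_Q\|\le\theta\sqrt{\nu\eta/\eta_\ell},\qquad\|M_Q^\top w(u_Q)\|\le\theta\sqrt{\nu\eta}.$$

For $u\in Q$, Lemma 2(2) gives $\|w(u)-w(u_Q)\|\le\sqrt{\eta_\ell}$. Hence $\|M_Q^\top w(u)\|\le2\theta\sqrt{\nu\eta}$. Summing these bounds over $Q$ and its ancestors proves (9).

**Step 2: selection.** Fix $w$ in the net. By Lemma 2(4), $w=w(u)$ for some $u$ in a leaf $Q^*$. Items 1 and 3 of that lemma give

$$g_w(x_{Q^*})\le e_u(x_{Q^*})\le3\eta.\tag{10}$$

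For every leaf $Q$, Lemma 2(1) and (9) give

$$\|\Pi_{\mathcal W}(u_Q+\tilde F_Q)-w(u_Q)\|\le(\sqrt2+c)\sqrt\eta\le2\sqrt\eta .$$

Since $\|w-w(u_{Q^*})\|\le\sqrt\eta$, the leaf $Q^*$ is a candidate. Every candidate $P$ satisfies $\|w-w(u_P)\|\le5\sqrt\eta$, and so $\|(\tilde J_P-F'(x_P))^\top w\|\le6c\sqrt{\nu\eta}$.

For candidates $Q,P$, put $s=g_w(x_Q)+g_w(x_P)$ and $h=x_Q-x_P$. Lemma 1 gives $\|h\|^2\le4\kappa s$. The error of $\tilde J_P$ thus contributes at most $12c\sqrt{\eta s}\le6c(s+\eta)$ to $D_w(Q,P)$.

By convexity, the sampled remainder $Z=\langle w,f_\xi(x_Q)-f_\xi(x_P)-f'_\xi(x_P)h\rangle$ satisfies

$$0\le Z\le\langle w,(f'_\xi(x_Q)-f'_\xi(x_P))h\rangle .$$

Thus $Z\le12\kappa s$ and $\mathbb EZ^2\le48\kappa s^2$. The batch $\mathcal S$ is independent of the tree, so Lemma 3(4) bounds its sampling error by $s/4$ for large $C_1$. Consequently,

$$\big|D_w(Q,P)-\big(g_w(x_Q)-g_w(x_P)\big)\big|\le(s+\eta)/3 .$$

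Together with (10), this gives

$$\max_PD_w(Q^*,P)\le\tfrac{13}3\eta,\qquad D_w(Q,Q^*)\ge\tfrac23g_w(x_Q)-\tfrac{13}3\eta .$$

The selected point therefore has gap at most $13\eta$. The function $w\mapsto g_w(x)=\max_{y\in X}\langle w,F(x)-F(y)\rangle$ is $2$-Lipschitz in $\ell_1$. Hence the gap at every weight is at most $15\eta\le\epsilon/2$.

**Step 3: oracle calls.** We have $4^\Lambda=\Theta(1/\epsilon)$ and $b_\ell=\mathcal O(\kappa\lambda^34^{\Lambda-\ell})$. The number of calls is

$$\mathcal O\Big(\kappa\lambda2^{k\Lambda}+\sum_{\ell=0}^\Lambda2^{k\ell}\min\{n,b_\ell\}\Big).$$

For $k\ge2$, we have $2^{k\ell}4^{\Lambda-\ell}\le2^{k\Lambda}$, so the total is $\widetilde{\mathcal O}(\kappa\epsilon^{-k/2})$. For $k=1$, using $\min\{n,b_\ell\}\le b_\ell$ gives $\widetilde{\mathcal O}(\kappa/\epsilon)$. Using $\min\{n,b_\ell\}\le\sqrt{nb_\ell}$ and $\kappa\le n$ gives $\widetilde{\mathcal O}(\sqrt{n\kappa/\epsilon})$. ∎

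## D Proof of Theorem 2

Fix a leaf $Q$ and write $\Psi=\Psi_{u_Q}$. This function is $\nu$-strongly convex and $2$-Lipschitz on $X$. Let $x^*$ be its minimizer, and put $s=\alpha\eta/8$.

**The subproblems.** Since $y_t\in X$, the family $f_\xi+\frac\rho2\|\cdot-y_t\|^2\mathbf 1$ is $\rho$-regular. Its composition objective is $\Psi+\frac\rho2\|\cdot-y_t\|^2$, and every point of $X$ has gap at most $3$.

Run Refine on this family with parameter $\rho$ and $\Gamma=3,\ 3/12,\ 3/12^2,\dots$. Use each output as the next anchor and compute the anchor data exactly. By Lemma 4, $\mathcal O(\log\frac1\epsilon)$ runs reduce the gap to $\rho s^2/2$, which ensures distance at most $s$. Each run costs $\mathcal O(n\lambda)$ calls. For large $C_0$, all runs at all leaves succeed with probability at least $1-p$.

**The momentum step.** Let $V_t=\Psi(x_t)-\Psi(x^*)+\frac\nu2\|z_t-x^*\|^2$. First suppose that $x_{t+1}$ is the exact proximal point $x^+$, and put $G=\rho(y_t-x^+)$. For all $x\in X$,

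$$\Psi(x)\ge\Psi(x^+)+\langle G,x-x^+\rangle+\tfrac\nu2\|x-x^+\|^2 .$$

Apply this at $x_t$ and $x^*$ with weights $1-\alpha$ and $\alpha$ to get

$$\Psi(x^+)-\Psi(x^*)\le(1-\alpha)\big(\Psi(x_t)-\Psi(x^*)\big)+\langle G,x^+-(1-\alpha)x_t-\alpha x^*\rangle-\tfrac{\alpha\nu}2\|x^+-x^*\|^2 .$$

With $\bar z=(1-\alpha)z_t+\alpha x^+$, nonexpansiveness of the projection and convexity give

$$\tfrac\nu2\|z_{t+1}-x^*\|^2\le\tfrac{(1-\alpha)\nu}2\|z_t-x^*\|^2+\tfrac{\alpha\nu}2\|x^+-x^*\|^2-\alpha\langle G,\bar z-x^*\rangle+\tfrac{\alpha^2}{2\nu}\|G\|^2 .$$

Add the two inequalities and use $x^+-(1-\alpha)x_t-\alpha\bar z=-(1-\alpha^2)G/\rho$. This yields

$$V_{t+1}\le(1-\alpha)V_t-\frac{\|G\|^2}{2(\nu+\rho)}\le(1-\alpha)V_t .$$

An error of size $s$ in $x_{t+1}$ moves $z_{t+1}$ by at most $\alpha(1+\rho/\nu)s=s/\alpha$. It therefore changes $V_{t+1}$ by at most $2s+\nu s/\alpha\le4s$. Since $V_0\le3$, we obtain $V_t\le3e^{-\alpha t}+\eta/2$. Thus $e_{u_Q}(x_Q)\le\eta$.

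As in (10), every weight has a leaf point with gap at most $3\eta\le\epsilon/2$. Selection by exact values does at least as well. Each of the $\mathcal O(\epsilon^{-k/2})$ leaves costs $\widetilde{\mathcal O}(n/\alpha)=\widetilde{\mathcal O}(\sqrt{n\kappa})$ calls. ∎

## E Auxiliary Lemmas for Proving Theorem 3

The parameters in Appendices E and F are independent of those in the algorithms. Suppose that

$$256\epsilon\le\nu\le\tfrac12,\qquad256\,n\nu\epsilon\le1.\tag{11}$$

Define

$$T=\big\lceil(80n\nu)^{-1/2}\big\rceil,\quad\gamma^2=16n\nu T\epsilon,\quad B=16\epsilon+2\gamma^2,\quad\delta^2=B+\epsilon,\quad\tau=\min\Big\{\frac\gamma2,\frac\epsilon{2\gamma}\Big\}.$$

For $T\ge2$, we have $T(T-1)\le2(T-1)^2\le1/(40n\nu)$. Together with (11), this shows that for every $T\ge1$,

$$5(T-1)\gamma^2\le2\epsilon,\qquad\gamma\le\tfrac14.\tag{12}$$

**The instance.** Write $x=(s,z)\in\mathbb R^k\times\mathbb R^d$, and let $X$ be the centered ball of radius $1/2$. Let $\mathcal G=\delta\mathbb Z^k\cap[0,\frac1{16k}]^k$, so that $|\mathcal G|\ge(16k\delta)^{-k}$. For an injection $\pi:[n]\times\mathcal G\times[T]\to[d]$, define

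$$H_i(x)=\max_{a\in\mathcal G}\Big\{\langle a,s\rangle-\|a\|^2+\max\Big\{-B,\ \max_{t\le T}\big(\gamma z_{\pi(i,a,t)}-4(t-1)\gamma^2\big)\Big\}\Big\},$$

$$h_i(x)=\min_y\Big\{H_i(y)+\tfrac14\|y-x\|^2\Big\}.$$

The function $H_i$ is a maximum of affine pieces. We call the pieces containing $-B$ *floors*. The other $T$ pieces for a pair $(i,a)$ form a *chain*.

The Moreau envelope $h_i$ is convex and $\frac12$-smooth. Its proximal point is $x^+=x-2\nabla h_i(x)$, and $\nabla h_i(x)\in\partial H_i(x^+)$. Set

$$f_i(x)=\Big(h_i(x)+\frac\nu2\|x\|^2\Big)\mathbf 1-\frac14(s_1,\dots,s_k,0).$$

Every coordinate is $1$-smooth and $\nu$-strongly convex. Its gradient norm on $X$ is at most $\frac1{16}+\gamma+\frac\nu2+\frac14<1$. Thus Assumption 1 holds with $\mu=\nu$.

For $a\in\mathcal G$, let $w^a\in\mathcal W$ have first $k$ coordinates $4(1+4\nu)a$. These coordinates sum to at most $3/4$, so $w^a$ is well defined.

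**Lemma 5.** *Let $x\in X$ and $a\in\mathcal G$. If $|z_{\pi(i,a,T)}|\le\tau$ for at least $n/2$ indices $i$, then $g_{w^a}(x)>\epsilon$.*

*Proof.* Up to an additive constant, $\langle w^a,F(x)\rangle$ equals

$$\Phi(x)=\frac1n\sum_i\big[h_i(x)-\langle a,s\rangle+2\|a\|^2\big]+\frac\nu2\|z\|^2+\frac\nu2\|s-4a\|^2 .$$

Let $z^*$ equal $-\gamma/(\nu nT)$ on the $nT$ coordinates $\pi(\cdot,a,\cdot)$ and zero elsewhere. Put $x^*=(4a,z^*)$. Then $\frac\nu2\|z^*\|^2=8\epsilon$, and (11) gives $x^*\in X$.

In the definition of $h_i(x^*)$, choose

$$y=\Big(2a,\ z^*-\frac{2\gamma}T\sum_t\mathbf e_{\pi(i,a,t)}\Big),$$

where $\mathbf e_j$ is a standard basis vector. The pieces belonging to $a$ have value at most $\|a\|^2-16\epsilon-2\gamma^2/T$ at $y$. All other pieces have value at most $\|a\|^2-\delta^2$, which is smaller. Also, $\frac14\|y-x^*\|^2=\|a\|^2+\gamma^2/T$. It follows that

$$\Phi(x^*)\le-8\epsilon-\gamma^2/T .$$

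For the given point $x$, we have $\Phi(x)\ge\frac1n\sum_i\Phi_i$, where

$$\Phi_i=h_i(x)-\langle a,s\rangle+2\|a\|^2+\frac{n\nu}2\sum_tz_{\pi(i,a,t)}^2 .$$

Any affine minorant $l$ of $H_i$ satisfies $h_i(x)\ge l(x)-\|\nabla l\|^2$. Taking the average of the pieces of chain $(i,a)$ and minimizing over $z$ gives, for every $i$,

$$\Phi_i\ge-8\epsilon-4(T-1)\gamma^2-\gamma^2 .$$

If $|z_{\pi(i,a,T)}|\le\tau$, taking the last piece instead gives

$$\Phi_i\ge-\epsilon/2-4(T-1)\gamma^2-\gamma^2 .$$

The second bound applies to at least half of the indices. Therefore $\Phi(x)-\Phi(x^*)\ge3.75\epsilon-5(T-1)\gamma^2>\epsilon$ by (12). ∎

Now suppose that, for each chain, the labels $\pi(i,a,t)$ of some initial segment have been disclosed. Call a point *blind* if its undisclosed coordinates $z_{\pi(i,a,t)}$ all have magnitude at most $\tau$.

**Lemma 6.** *For every query $(x,i)$, there is a set $\mathcal N\subset\mathcal G$ of size at most $7^k$, determined by the query and the disclosed labels, with the following property. Disclose the next label of each unfinished chain $(i,a)$ with $a\in\mathcal N$. If $x$ was blind before this disclosure, deleting all remaining undisclosed pieces from $H_i$ changes neither $h_i(x)$ nor $\nabla h_i(x)$.*

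*Proof.* Let $H^\circ$ be the maximum of the floors and the previously disclosed pieces of $H_i$. Let $x^\circ=(s^\circ,z^\circ)$ be its proximal point at $x$. Write $\Pi$ for the projection onto the box $\operatorname{conv}\mathcal G$, and define

$$\mathcal N=\{a\in\mathcal G:\|a-\Pi(s^\circ/2)\|_\infty\le3\delta\}.$$

Assume that $x$ is blind. The $z$-coordinates of all subgradients lie in $[0,\gamma]$. Hence the undisclosed coordinates of both $x^+$ and $x^\circ$ lie in $[-\tau-2\gamma,\tau]$. Since $\gamma(2\tau+2\gamma)<4\gamma^2$, the only undisclosed piece of a chain that can be active at $x^+$ is the first one.

At either point, an undisclosed piece exceeds its own floor by at most $B+\gamma\tau\le\delta^2$. In particular, $H_i(x^\circ)\le H^\circ(x^\circ)+\delta^2$. Let $P\ge P^\circ$ be the proximal objectives of $H_i$ and $H^\circ$ at $x$. Strong convexity gives

$$\tfrac14\|x^+-x^\circ\|^2\le P(x^\circ)-P(x^+)\le P^\circ(x^\circ)+\delta^2-P^\circ(x^+)\le\delta^2 .$$

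Thus $\sigma:=s^+/2$ is within $\delta$ of $s^\circ/2$.

Suppose that an undisclosed piece of chain $(i,a)$ is active at $x^+$. It is at least as large as every floor, so

$$\|a-\sigma\|^2\le\|a'-\sigma\|^2+\delta^2\qquad\text{for all }a'\in\mathcal G.$$

If some coordinate of $a$ were farther than $2\delta$ from that of $\Pi(\sigma)$, one grid step toward it would reduce $\|a-\sigma\|^2$ by more than $3\delta^2$. This is impossible, so $a\in\mathcal N$.

All pieces active at $x^+$ therefore survive the deletion. The reduced maximum agrees with $H_i$ near $x^+$. By convexity, it has the same proximal point, envelope value and envelope gradient at $x$. ∎

## F Proof of Theorem 3

**Step 1: a bound under (11).** Draw $\pi$ uniformly at random and put $N=nT|\mathcal G|$. Consider an algorithm making at most $N/(2\cdot7^k)$ calls. Run it against a simulated oracle that discloses labels as in Lemma 6 and answers using only the floors and disclosed pieces.

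Condition on the algorithm's random seed and the disclosed labels. Each remaining label is then uniform over at least $d-N$ coordinates. A point of $X$ has at most $\tau^{-2}$ coordinates of magnitude above $\tau$. The queries and the outputs $\hat x(w^a)$, $a\in\mathcal G$, number at most $2N$. The probability that one of them is not blind when produced is therefore at most

$$\frac{2N^2\tau^{-2}}{d-N}\le\frac13\qquad\text{for }d=N+\lceil6N^2\tau^{-2}\rceil .$$

By (11), this dimension is polynomial in $1/\epsilon$.

When all these points are blind, Lemma 6 shows inductively that the simulated and true runs coincide. At most $N/2$ labels are disclosed. Hence, for some $a$, at least $n/2$ of the chains $(i,a)$ are unfinished, and Lemma 5 gives $g_{w^a}(\hat x(w^a))>\epsilon$. By averaging, the algorithm fails with probability at least $2/3$ for some fixed $\pi$.

**Step 2: the size of $N$.** If $n\nu\le1$, then $\gamma^2\le16\epsilon$. This follows from the definition when $T=1$ and from (12) otherwise. Thus $\delta^2\le49\epsilon$ and

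$$N=\Omega\big(\epsilon^{-k/2}\sqrt{n/\nu}\big).\tag{13}$$

If $n\nu>1$, then $T=1$ and $\delta^2\le49n\nu\epsilon$. For $k=1$, this gives $N=\Omega(n/\sqrt{n\nu\epsilon})$, so (13) holds in that case too.

**Step 3: general parameters.** Let $n,\mu,\epsilon$ be as in the theorem. Set $\epsilon'=2\epsilon$, $\nu=\max\{2\mu,512\epsilon\}=\Theta(1/\kappa)$, and

$$n'=\begin{cases}\min\{n,\lfloor1/(256\nu\epsilon')\rfloor\},&k=1,\\ \min\{n,\lfloor1/\nu\rfloor\},&k\ge2.\end{cases}$$

The triple $(n',\nu,\epsilon')$ satisfies (11), and (13) gives a lower bound of $\Omega(\mathcal C)$ for it.

For $(\Sigma)$, repeat each of the $n'$ components $\lfloor n/n'\rfloor$ times and set the remaining components to zero. This multiplies $F$ by a factor in $[\frac12,1]$. The new instance satisfies Assumption 1 with parameter $\mu$, and any $\epsilon$-front for it is an $\epsilon'$-front for the original.

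For $(\mathbb E)$, let $\xi$ be uniform over the $n'$ components. In both cases, each oracle call can be simulated by at most one call to the $n'$-component instance, so the lower bound transfers. ∎
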